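\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Basis Matters Globally: Federated Convex Optimization\\ at the Communication Cost of a Few Hessians}
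\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basis Learn makes a Newton-type iteration cheaper by writing Hessians in a basis adapted to the problem. Its guarantees hold near the solution. We prove that the size of the basis bounds the cost of the \emph{entire} optimization. If all Hessians of a convex objective on $\R^d$ lie in a known linear space of dimension $s$, then accuracy $\eps$ can be reached from an arbitrary starting point with $(s+d)\log^{O(1)}(d/\eps)$ bits per client, counting both directions. The space is arbitrary, no condition number appears, and the objective may be nonsmooth. For a general space, the best earlier guarantee of this kind known to us is the $\tO(d^2)$ cost of cutting planes. When $s=O(d)$, as for sparse Hessians or generalized linear models with polynomial features, our bound is optimal up to logarithmic factors. The key fact is that Gaussian smoothing cannot distinguish covariances that agree on the basis. This turns smoothed Hessians into global constraints on the minimizer.
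\end{abstract}

\section{Introduction}

We study the federated problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which client $i$ knows only $f_i$ and exchanges messages with a server. The function $f$ is convex, $x^*$ is a minimizer, and $f^*=f(x^*)$. The cost of a method is the total number of bits that a client sends and receives. The parties share random bits, and local computation is free. The notation $\tO$ hides powers of $\log(d/\eps)$, where $\eps$ is the relative accuracy.

Gradient methods send short messages, but their total cost grows polynomially with the condition number $\kappa$. Quantized gradient descent, for instance, uses $\tO(d\kappa)$ bits per client, and $\Omega(d)$ bits per client are needed for high accuracy even when $\kappa=1$ \citep{AK}. We ask when a cost close to $d$ is possible however badly the problem is conditioned.

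\subsection{Distributed methods without a condition number}

One line of work learns Hessians from compressed messages. NewtonLearn \citep{NL} and FedNL \citep{FedNL} obtain local rates that do not depend on $\kappa$. Qian, Islamov, Safaryan and Richt\'arik \citep{BL} observed that the Hessians often lie in a small, known space of matrices, so that only their coefficients need to be learned. Their Basis Learn methods converge fast in a neighborhood of $x^*$ whose size depends on the strong convexity and Hessian Lipschitz constants. The cost of reaching this neighborhood is not bounded there.

A second line of work gives global guarantees. Cutting planes solve any convex problem with $\tO(d^2)$ bits per client \citep{TL}. If each $f_i$ is convex and depends on $d_i$ coordinates, then $\tO(\sum_i d_i^2)$ bits suffice in the blackboard model \citep{GLP}, by a refinement of \citep{DJLPY}. Interior point methods solve linear programs with $\tO(nd^{3/2}+d^2)$ bits in total \citep{GLP}, and two-party programs with $k$-sparse rows with $\tO(d^{3/2}k)$ bits \citep{GJ}. These improvements use a decomposition into simple convex pieces, which knowledge of a basis does not provide.

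\section{Motivation and Contributions}

Let $\cS^d$ be the space of symmetric $d\times d$ matrices. Suppose all parties know a subspace $\cB\subseteq\cS^d$ of dimension $s$ such that
\begin{equation}\label{eq:basis}
\nabla^2f(x)\in\cB\qquad\text{for all }x\in\R^d .
\end{equation}
For nonsmooth $f$, we require \eqref{eq:basis} of its convolutions with isotropic Gaussians.

\subsection{Newton's method in a basis}

Under \eqref{eq:basis}, one Newton step costs $s+d$ floats \citep{BL}. This solves a quadratic problem. For other objectives the Hessian may change arbitrarily fast, and for piecewise linear losses it vanishes almost everywhere. It is therefore not clear that \eqref{eq:basis} helps at all far from the solution.

\subsection{Problems with a small basis}

\paragraph{Sparse Hessians.} If the Hessians are supported on a known graph with $m$ edges, then $s=d+m$. The objective need not be a sum of convex functions on cliques. For nonchordal graphs this already fails for quadratics \citep{AHMR}.

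\paragraph{Structured features.} Consider a generalized linear model with arbitrary convex losses and any number of data points. Its Hessians are combinations of the matrices $aa^\top$, where $a$ is a feature vector. If $a$ lists the monomials of degree at most $D$ in $k$ inputs, the entries of $aa^\top$ are monomials of degree at most $2D$. Hence $s\le\binom{2D+k}{k}\le2^kd$, although the Hessians are dense and the data may span $\R^d$.

\paragraph{Low-dimensional data.} If the features of each client lie in a known $r$-dimensional subspace, as in \citep{BL}, then $s\le nr(r+1)/2$. A ridge penalty adds one dimension.

\begin{table}[t]
\centering
\caption{Communication per client, with logarithmic factors omitted.}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Method & Cost & Global & Nonsmooth $f$\\
\hline
Quantized gradient descent \citep{AK} & $d\kappa$ in total & yes & no\\
Cutting planes \citep{TL} & $d^2$ in total & yes & yes\\
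Newton's method in a basis \citep{BL} & $s+d$ per iteration & no & no\\
{\sf GBL} (this paper) & $s+d$ in total & yes & yes\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}

\paragraph{(1) A global bound for every basis.} Our method, Global Basis Learn ({\sf GBL}), solves \eqref{eq:problem} with $\tO(s+d)$ bits per client (Theorem~\ref{th:main} and Corollary~\ref{cor:nonsmooth}). Only the average $f$ has to be convex and satisfy \eqref{eq:basis}. The server uses only averages of the clients' messages.

\paragraph{(2) Global information from a Hessian.} A smoothed Hessian constrains $x^*$ in a norm determined by $\cB$ (Lemma~\ref{lem:cert}). For diagonal matrices the constraint is of $\ell_1$ type, whereas convexity alone gives one of $\ell_2$ type.

\paragraph{(3) Compression for an arbitrary space of matrices.} For every $\cB$ and $k$, we can discard $k$ directions so that the large eigenvalues of a positive semidefinite element of $\cB$ are conveyed at $\tO(1+s/k)$ bits per unit of trace (Section~\ref{sec:comp}). The method halves $k$ repeatedly, at cost $\tO(s+d)$ each time.

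\medskip
Several ingredients are known. Gaussian smoothing with random search directions is analyzed in \citep{NS}. Acceleration through low-dimensional minimization goes back to Nemirovski; see \citep{NGGD}. Random Euclidean steps are coupled with a non-Euclidean mirror step in \citep{DGG}. Our mirror step is Gaussian follow-the-perturbed-leader \citep{ALST}. Accumulating smoothed Hessians into a precision matrix appears in bandit optimization \citep{LG} and resembles geometric rescaling \citep{DVZ}.

\section{Matrix Compression}\label{sec:comp}

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The letters $\xi$ and $\gamma$ denote standard Gaussian vectors. Let $\cB$ contain a positive definite matrix, and put
\[
\cA:=\{A\in\cB: A\succeq0,\ \tr A\le1\},\qquad \|v\|_\cB:=\max_{A\in\cA}\sqrt{v^\top Av}.
\]
This norm is $\ell_\infty$ for diagonal matrices and $\ell_2$ for $\cB=\cS^d$.

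\begin{lemma}\label{lem:sub}
For every $q\ge1$ there are a subspace $U\subseteq\R^d$, with orthogonal projector $\Pi$, and a linear map $h:\cS^d\to\R^s$ such that $\codim U\le s\log(1+d^2)/q$ and:
\begin{itemize}
\item[(i)] $\|h(A)\|\le2\|A\|_{\rm F}$ on $\cS^d$, and $\|\Pi A\Pi\|_{\rm F}\le\|h(A)\|$ on $\cB$;
\item[(ii)] $\E\max_{A\in\cA}\ip{\gamma}{h(A)}=O(\sqrt{q\log2d})$;
\item[(iii)] $\E\|\Pi\xi\|_\cB^2=O(q\log2d)$.
\end{itemize}
\end{lemma}

Let $\varphi(x):=\min\{(x-1)_+,1\}$, applied to matrices through their eigenvalues. For $A\in\cA$ and integers $j,m\ge1$, define a compressor as follows. Draw a shared standard Gaussian matrix $G\in\R^{m\times s}$ and transmit a vector $u$ with $\|u-Gh(A)\|\le1$. The receiver picks $\hat A\in\cA$ with $\|u-Gh(\hat A)\|\le1$ by a fixed rule, and outputs
\[
\cC_{j,m}(A):=\varphi(2^j\Pi\hat A\Pi).
\]

\begin{proposition}\label{prop:comp}
We have $0\preceq\cC_{j,m}(A)\preceq\Pi$ and
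\[
\E\|\cC_{j,m}(A)-\varphi(2^j\Pi A\Pi)\|_1=O\Big(2^{3j/2}\sqrt{q\log(2d)/m}\Big).
\]
Moreover, $\sum_{j=1}^J2^{-j}\varphi(2^j\Pi A\Pi)\succeq\frac14\Pi A\Pi-2^{-J}I$ for every $J\ge1$.
\end{proposition}

\section{Global Basis Learning in $\cS^d$}

We place the starting point at the origin.

\begin{assumption}\label{as}
Each $f_i$ is $C^2$, with $\|\nabla^2f_i(x)\|\le L$ for all $x$ and $\|\nabla f_i(0)\|\le LR$. The average $f$ is convex, satisfies \eqref{eq:basis}, and has a minimizer with $\|x^*\|\le R$. The parties know $L$, $R$ and $\cB$.
\end{assumption}

We want $f(\hat x)-f^*\le\eps LR^2$ for a given $\eps\in(0,1)$. Add $\frac{\eps L}2\|x\|^2$ to each $f_i$ and add $I$ to $\cB$. The new minimizer has norm at most $R$, and solving the new problem to accuracy $\eps LR^2/2$ suffices. After rescaling and dividing $\eps$ by four, we may assume that
\begin{equation}\label{eq:norm}
L=R=1,\qquad I\in\cB,\qquad \nabla^2f\succeq\eps I,\qquad\text{and the target accuracy is }\eps .
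\end{equation}
With $C_0$ a large absolute constant, set
\[
\ell:=\lceil C_0\log(2d/\eps)\rceil,\quad \alpha:=\ell^{-2},\quad \sigma:=s+d,\quad T:=\lceil\ell^{20}\sqrt{\sigma d}\,\rceil,\quad J:=\lceil\log_2(d\ell^8)\rceil,\quad \iota:=\alpha\eps/T .
\]
Constants in $O(\cdot)$ do not depend on $C_0$. In particular, $J$ and $\log T$ are $O(\ell)$.

For $\Sigma\succeq0$ let $F(y,\Sigma):=\E f(y+Y)$ with $Y\sim\cN(0,\Sigma)$. Derivatives of $F$ are taken in $y$. The next lemma is where the basis gives global information.

\begin{lemma}\label{lem:cert}
Assume \eqref{eq:norm}. Let $0\preceq\Sigma\preceq I$ and $f(y)\le f^*+2d$, and write $g=\nabla F(y,\Sigma)$, $H=\nabla^2F(y,\Sigma)$. If $v^\top Av\le\ip{A}{\Sigma}$ for all positive semidefinite $A\in\cB$, then
\[
|v^\top H(x^*-y)|\le\sqrt\ell\,\big(2\ip H\Sigma+\ip g{y-x^*}\big)+\eps .
\]
\end{lemma}

\paragraph{Queries.} All communication consists of \emph{queries}. A query is a linear functional of $f$, determined by the earlier answers and the shared randomness. Each client evaluates it on $f_i$ and sends the rounded value, and the server broadcasts the rounded average. The error is at most $\zeta:=e^{-C_1\ell}$, for a large absolute constant $C_1$. Every party runs the algorithm on these answers, so iterates are never sent.

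\paragraph{The method.} {\sf GBL} (Algorithm~\ref{alg:outer}) keeps a precision matrix $Q$, a point $a$ with $F(a,Q^{-1})\le f^*+\Gamma$, and a compact convex set $\cX\ni x^*$ of small Gaussian width
\[
w(\cX,Q):=\E\max_{x\in\cX}\ip{Q^{1/2}\xi}{x}.
\]
Each phase halves $\Gamma$. This requires a larger $Q$, and $\cX$ must shrink with it to keep the width small. For a subspace $E$ with basis matrix $V$, let $Q_E^{-1}:=V(V^\top QV)^{-1}V^\top$, with $Q^{-1}_{\{0\}}:=0$. Within a phase we track a point $c$ for which $F(c,Q_E^{-1})$ is close to $f^*$, where $\codim E\le k$. Initially $x^*$ is such a point, with $E=\{0\}$. Each call to {\sf Run} (Algorithm~\ref{alg:run}) halves $k$. The subspace $E$ appears only in the analysis.

\begin{algorithm}[h]
\caption{{\sf GBL} (Global Basis Learn)}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $Q=I$, \ $\cX=\{x:\|x\|\le1\}$, \ $a=0$, \ $\Gamma=d$
\WHILE{$\Gamma>\eps$}
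\STATE $c=a$
\FOR{$k=d,\ d/2,\ \dots,\ d/2^{\lfloor\log_2d\rfloor}$}
\STATE $(Q,\cX,c)\leftarrow{\sf Run}(Q,\cX,a,c,\Gamma,k)$
\ENDFOR
\STATE $a\leftarrow c$, \ $\Gamma\leftarrow\Gamma/2$
\ENDWHILE
\STATE \textbf{return} $a$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{${\sf Run}(Q,\cX,a,c,\Gamma,k)$}\label{alg:run}
\begin{algorithmic}[1]
\STATE Pass to the \emph{run coordinates} $Q^{1/2}x$, in which $Q$ becomes $I$ and $\cB$ becomes $Q^{-1/2}\cB Q^{-1/2}$
\STATE Take $U,\Pi,h$ from Lemma~\ref{lem:sub} with $q=\sigma\ell/k$
\STATE $p=k\ell^9/T$, \ $\beta=4\Gamma/\alpha^3$, \ $\eta=\Gamma\ell^3$, \ $m_j=\lceil2^j\sigma\ell^{30}/k\rceil$, \ $\Psi(u)=\E\max_{x\in\cX}\ip{u+\eta\xi}{x}$
\STATE $M_1=0$, \ $u_1=0$, \ $y_0=a$, \ $\xi_0=0$
\FOR{$t=1,\dots,T$}
\STATE $\Sigma_t=(1-\alpha)^2(I+M_t)_U^{-1}+\alpha^2I$, \ $F_t=F(\cdot,\Sigma_t)$, \ $z_t=\nabla\Psi(u_t)$
\STATE Find $y_t$ in the affine hull $\mathcal L_t$ of $\{a,c,z_t,y_{t-1},y_{t-1}+\xi_{t-1}\}$ satisfying \eqref{eq:inner}
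\STATE Denote $g_t=\nabla F_t(y_t)$ and $H_t=\nabla^2F_t(y_t)$ \quad (these are not transmitted)
\STATE Draw $\xi_t\sim\cN(0,I)$, query $r_t\approx\ip{g_t}{\xi_t}$, and set $u_{t+1}=u_t-r_t\xi_t$
\STATE Draw level $j\in\{1,\dots,J\}$ with probability $p2^{-j}$, and no level otherwise
\STATE If $j$ is drawn, set $C_t=\cC_{j,m_j}(H_t/\beta)$ using $m_j$ queries, and $\lambda_t=2^j/\beta$; else $C_t=0$, $\lambda_t=0$
\STATE $M_{t+1}=M_t+C_t$
\ENDFOR
\STATE With $s+d$ queries obtain $\hat D\approx D:=\sum_t\lambda_tH_t\in\cB$ and $\hat b\approx b:=\sum_t\lambda_tH_ty_t$
\STATE $Q^+=\frac{1+3\alpha}{(1-\alpha)^2}\big(I+\alpha^{-1}\hat D\Pi\hat D\big)$
\STATE $\cX^+=\{x\in\cX:\ |v^\top(\hat Dx-\hat b)|\le k\ell^{11}\|v\|_\cB\text{ for all }v\}$
\STATE \textbf{return} $Q^+$, $\cX^+$ and $c^+=y_T$, in the original coordinates
\end{algorithmic}
\end{algorithm}

Line 7 of {\sf Run} minimizes $F_t$ approximately, in dimension at most four. We require
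\begin{equation}\label{eq:inner}
F_t(y_t)\le\min_{\mathcal L_t}F_t+\iota,\qquad|\ip{g_t}{x-y_t}|\le\iota\quad\text{for }x\in\{a,c,z_t\}.
\end{equation}
Call the input of a run \emph{valid} if $\eps<\Gamma\le d$, the set $\cX$ is a compact convex subset of the unit ball, and
\begin{gather*}
F(a,Q^{-1})\le f^*+\Gamma,\qquad f(c)\le f^*+2\Gamma,\qquad x^*\in\cX,\\
w(\cX,Q)\le\ell^{15}\sqrt{\sigma d},\qquad I\preceq Q\preceq e^{C_2\ell}I.
\end{gather*}
Here $C_2$ is an absolute constant, fixed before $C_1$.

\begin{proposition}[One run]\label{prop:run}
Let the input be valid, let $c'\in\{c,x^*\}$, and let $\codim E\le k$. There is a random subspace $E^+$ such that:
\begin{itemize}
\item[(i)] $\E F(c^+,(Q^+)^{-1}_{E^+})\le F(c',Q_E^{-1})+O(\alpha\Gamma)$, and always $f(c^+)\le f^*+2\Gamma$.
\item[(ii)] With probability $1-O(\alpha)$, both $\codim E^+\le k/2$ and $x^*\in\cX^+$.
\item[(iii)] $Q\preceq Q^+$ and $\|Q^+\|\le(1+O(\alpha))\|Q\|+e^{O(\ell)}$. If $x^*\in\cX^+$, then
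\[
w(\cX^+,Q^+)\le(1+O(\alpha))\,w(\cX,Q)+O(\ell^{13}\sqrt{\sigma d}).
\]
\item[(iv)] The run takes $O(T\ell)$ rounds and $O(\sigma\ell^{41})$ expected bits per client.
\end{itemize}
The constants in (i)--(iii) do not depend on $C_1$ or $C_2$.
\end{proposition}

\begin{theorem}[Total communication of {\sf GBL}]\label{th:main}
Let Assumption~\ref{as} hold. With probability at least $2/3$, {\sf GBL} returns $\hat x$ with $f(\hat x)-f^*\le\eps LR^2$, after each client has sent and received at most
\[
(s+d)\log^{O(1)}(4d/\eps)
\]
bits. The number of rounds is $\tO(\sqrt{d(s+d)})$.
\end{theorem}

For $\mu$-strongly convex $f$ this gives $\|\hat x-x^*\|^2\le2\eps LR^2/\mu$. Thus the condition number enters only through logarithms, even if accuracy is measured by distance.

\begin{corollary}[Nonsmooth objectives]\label{cor:nonsmooth}
Let each $f_i$ be $G$-Lipschitz. Let $f$ be convex, satisfy \eqref{eq:basis}, and have a minimizer of norm at most $R$. Then $\tO(s+d)$ bits per client suffice to find $\hat x$ with $f(\hat x)-f^*\le\eps GR$, with probability at least $2/3$.
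\end{corollary}

The lower bound of \citep{AK} holds when all Hessians are multiples of the identity and $\eps$ is polynomially small in $n$. Theorem~\ref{th:main} is therefore optimal up to logarithmic factors for $s=\tO(d)$.

\section{Extensions}

The success probability can be raised by repeating the method and keeping the best output. If the clients have different bases, the results apply to the sum of their spans.

The theorem concerns communication only. The logarithmic exponent is large, the clients evaluate Gaussian averages, and we make no claim about running time. For $s\gg d$ the bound matches the cost of polylogarithmically many Newton steps, but we do not prove a lower bound of order $s$. We also leave open the case in which the Hessians only lie close to $\cB$.

\appendix
\part*{Appendix}

\section{Proofs of Lemma~\ref{lem:sub} and Proposition~\ref{prop:comp}}

We use two published inequalities. If a $d_1\times d_2$ matrix $V$ is a linear function of a standard Gaussian vector, then \citep[Theorem~4.1.1]{Tropp}
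\begin{equation}\label{eq:tropp}
\E\|V\|\le\sqrt{2\max\{\|\E VV^\top\|,\|\E V^\top V\|\}\log(d_1+d_2)} .
\end{equation}
If $G\in\R^{m\times s}$ is standard Gaussian and $K\subset\R^s$ is bounded, then \citep[Theorem~9.1.1]{Ver}
\begin{equation}\label{eq:dev}
\E\sup_{x\in K}\big|\|Gx\|-\sqrt m\|x\|\big|=O\Big(\E\sup_{x\in K}|\ip\gamma x|\Big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:sub}}

For a subspace $U$ with projector $\Pi$, define the inner product
\[
[A,B]_U:=\ip{\Pi A\Pi}{\Pi B\Pi}+d^{-2}\ip AB .
\]
Let $B_1,\dots,B_s$ be an orthonormal basis of $\cB$ for this product, and put $\bar B_i=\Pi B_i\Pi$.

Start with $U=\R^d$. If a unit vector $u\in U$ has $\sum_i\|\bar B_iu\|^2>q$, replace $U$ by $U'=U\cap u^\perp$. Then
\[
[B_i,B_i]_{U'}=1-2\|\bar B_iu\|^2+(u^\top\bar B_iu)^2\le1-\|\bar B_iu\|^2 .
\]
The Gram matrix of the new product in the old basis has trace at most $s-q$, hence determinant at most $e^{-q}$. In a fixed Frobenius-orthonormal basis of $\cB$, the determinant always lies between $d^{-2s}$ and $(1+d^{-2})^s$. So the process stops after at most $s\log(1+d^2)/q$ steps, and at that point $\|\sum_i\bar B_i^2\|\le q$. Define $h(A)_i:=[A,B_i]_U$.

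(i) We have $\|h(A)\|^2\le[A,A]_U$, with equality on $\cB$. Both claims follow.

(ii) The function $\psi(x):=\max_{A\in\cA}\ip x{h(A)}$ is convex and positively homogeneous. Since $\|\sum_ix_iB_i\|_{\rm F}\le d\|x\|$, and $\|A\|_{\rm F}\le\|A\|_1\le1$ on $\cA$,
\[
\psi(x)\le\Big\|\sum_ix_i\bar B_i\Big\|+\frac{\|x\|}d .
\]
By \eqref{eq:tropp} and $s\le d^2$, we get $\E\psi(\gamma)\le\sqrt{2q\log2d}+1$.

(iii) Let $x(\xi)_i=\xi^\top\bar B_i\xi-\tr\bar B_i$. For $A\in\cA$ we have $\Pi A\Pi=\sum_ih(A)_i\bar B_i$, so
\[
\|\Pi\xi\|_\cB^2\le1+\psi(x(\xi)).
\]
Let $\xi'$ be an independent copy of $\xi$, and let $V=[\bar B_1\xi,\dots,\bar B_s\xi]$. The vector $x(\xi)-x(\xi')$ has entries $(\xi-\xi')^\top\bar B_i(\xi+\xi')$, so it is distributed as $2V^\top\xi'$. Given $\xi$, the vector $V^\top\xi'$ is Gaussian with covariance at most $\|V\|^2I$. Two applications of Jensen's inequality give
\[
\E\psi(x(\xi))\le2\,\E\psi(V^\top\xi')\le2\,\E\|V\|\cdot\E\psi(\gamma).
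\]
Finally, $\E VV^\top=\sum_i\bar B_i^2\preceq qI$ and $\E V^\top V=(\ip{\bar B_i}{\bar B_j})_{ij}\preceq I$. Hence $\E\|V\|\le\sqrt{2q\log(d+s)}$ by \eqref{eq:tropp}. \qed

\subsection{Proof of Proposition~\ref{prop:comp}}

The first claim holds because $0\le\varphi\le1$ and $\varphi(0)=0$.

We have $\|G(h(\hat A)-h(A))\|\le2$. Apply \eqref{eq:dev} to $K=h(\cA)-h(\cA)$ and use Lemma~\ref{lem:sub}(i),(ii). This gives
\[
\E\|\Pi(\hat A-A)\Pi\|_{\rm F}=O\Big(\sqrt{q\log(2d)/m}\Big).
\]
A $1$-Lipschitz scalar function is $1$-Lipschitz on $\cS^d$ in the Frobenius norm. Each of $\varphi(2^j\Pi\hat A\Pi)$ and $\varphi(2^j\Pi A\Pi)$ has rank at most $2^j$. Their difference therefore has trace norm at most $\sqrt{2^{j+1}}\cdot2^j\|\Pi(\hat A-A)\Pi\|_{\rm F}$, which proves the error bound.

For the last claim, consider an eigenvalue $x\in[0,1]$ of $\Pi A\Pi$. If $x<2^{1-J}$, then $x/4-2^{-J}<0$. Otherwise some $j\in\{1,\dots,J\}$ has $2\le2^jx<4$, and its term equals $2^{-j}>x/4$. \qed

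\section{Proofs for {\sf GBL}}

\subsection{Gaussian smoothing}

Gaussian integration by parts gives the standard interpolation formula
\begin{equation}\label{eq:interp}
F(y,\Sigma')-F(y,\Sigma)=\frac12\int_0^1\ip{\nabla^2F(y,(1-\tau)\Sigma+\tau\Sigma')}{\Sigma'-\Sigma}\,d\tau .
\end{equation}
The Hessians here are positive semidefinite and lie in $\cB$. Hence $F$ is nondecreasing in $\Sigma$, $F(y,\Sigma)\ge f(y)$, and
\begin{equation}\label{eq:blind}
F(\cdot,\Sigma')=F(\cdot,\Sigma)\qquad\text{whenever }\Sigma'-\Sigma\in\cB^\perp .
\end{equation}
Let $Y,Y'$ be centered and jointly Gaussian, with covariances $\Sigma,\Sigma'$. Convexity of $f$ and integration by parts give, for $\theta\in[0,1]$,
\begin{gather}
F(x,\Sigma')\ge F(y,\Sigma)+\ip{\nabla F(y,\Sigma)}{x-y}+\ip{\nabla^2F(y,\Sigma)}{\E(Y'-Y)Y^\top},\label{eq:tangent}\\
F\big((1-\theta)y+\theta x,\ \Cov((1-\theta)Y+\theta Y')\big)\le(1-\theta)F(y,\Sigma)+\theta F(x,\Sigma').\label{eq:mix}
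\end{gather}
We also use the identity $v^\top Q_E^{-1}v=\max_{x\in E}(2\ip vx-x^\top Qx)$. It shows that $Q_E^{-1}$ increases with $E$ and decreases as the restriction of the form $Q$ to $E$ increases.

\subsection{Proof of Lemma~\ref{lem:cert}}

Let $\cS^d_+$ be the positive semidefinite cone. The cone $\cS^d_++\cB^\perp$ is closed, because $I\in\cB$ forces the first summand to have the same trace as the sum. Its dual cone is $\cB\cap\cS^d_+$. The hypothesis on $v$ therefore says that $\Sigma-vv^\top\in\cS^d_++\cB^\perp$.

Choose $\Sigma''\succeq0$ such that $\Sigma':=\Sigma''+vv^\top$ satisfies $\Sigma'-\Sigma\in\cB^\perp$. By \eqref{eq:blind}, replacing $\Sigma$ by $\Sigma'$ changes neither $g$ nor $H$. It also preserves $\ip H\Sigma$ and $\tr\Sigma$, since $H,I\in\cB$.

Let $Y=\chi v+Y''$, where $\chi\sim\cN(0,1)$ and $Y''\sim\cN(0,\Sigma'')$ are independent. Put
\[
W:=\ip{\nabla f(y+Y)}{x^*-y},\qquad B:=f(y)-f(y+Y)+\ip{\nabla f(y+Y)}Y .
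\]
By convexity, $B\ge0$ and $W\le B+f^*-f(y)\le B$. Hence $|W|\le2B-W$. Moreover, $\E B=f(y)-F(y,\Sigma)+\ip H\Sigma\le\ip H\Sigma$. Therefore
\[
\E|W|\le2\ip H\Sigma+\ip g{y-x^*}.
\]
Integration by parts in $\chi$ gives $v^\top H(x^*-y)=\E[\chi W]$. Splitting at $|\chi|=\sqrt\ell$ and using Cauchy--Schwarz,
\[
|v^\top H(x^*-y)|\le\sqrt\ell\,\E|W|+2e^{-\ell/8}(\E W^2)^{1/2}.
\]
By \eqref{eq:norm}, $\|y-x^*\|^2\le4d/\eps$, so $\E W^2\le\|y-x^*\|^2(\|y-x^*\|^2+d)\le(5d/\eps)^2$. For large $C_0$, the last term in the display is at most $\eps$. \qed

\subsection{Lemmas on one run}

Fix a valid input and work in the run coordinates. Then $F(a,I)\le f^*+\Gamma$ and $\mu I\preceq\nabla^2f\preceq I$ with $\mu=e^{-O(\ell)}$. All points of $\cX$, and all points with $f\le f^*+2\Gamma$, have norm $e^{O(\ell)}$. Note that $z_t\in\cX$ and $p\le1$. For large $C_0$, Lemma~\ref{lem:sub} gives $\codim U\le k/4$. Since $M_t$ increases,
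\begin{equation}\label{eq:sandwich}
\alpha^2I\preceq\Sigma_{t+1}\preceq\Sigma_t\preceq(1-\alpha)I,\qquad F_{t+1}\le F_t .
\end{equation}
We write $\E_t$ for expectation conditional on the history up to the choice of $y_t$.

\begin{lemma}\label{lem:inner}
A point satisfying \eqref{eq:inner} can be found with $O(\ell)$ queries. It satisfies
\[
F_t(y_t)\le f^*+2\Gamma,\qquad\ip{H_t}{\Sigma_t}\le4\Gamma/\alpha,\qquad H_t/\beta\in\cA .
\]
\end{lemma}

\begin{proof}
By strong convexity and the norm bounds above, \eqref{eq:inner} holds once the gradient of the restriction of $F_t$ to $\mathcal L_t$ has norm at most a suitable $\delta=e^{-O(\ell)}$.

Let $y^\circ$ minimize this restriction. Run the center-of-gravity method in $\mathcal L_t$, starting from a ball around $a$ of radius $e^{O(\ell)}$ that contains the unit ball around $y^\circ$. Each restricted gradient takes at most four queries, and its error is at most $\mu\delta/8$ for large $C_1$. Stop when the reported gradient $\hat g$ has norm at most $\delta/2$.

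If we do not stop at $y$, the true restricted gradient $g$ has $\|g\|\ge\delta/4$. Since $\ip g{y-y^\circ}\ge\|g\|^2$ and $\|y-y^\circ\|\le\|g\|/\mu$, we get $\ip{\hat g}{y-y^\circ}\ge\|g\|^2/2$. Also $\|\hat g\|\le2\|g\|$. So the cut keeps the ball of radius $\delta/16$ around $y^\circ$. By Gr\"unbaum's inequality each cut removes at least a $1/e$ fraction of the volume, so we stop within $O(\ell)$ steps.

Since $a\in\mathcal L_t$, we have $F_t(y_t)\le F(a,I)+\iota\le f^*+2\Gamma$. Let $\nu=(1-\alpha)^{-1/2}\ge1+\alpha/2$, so that $\nu^2\Sigma_t\preceq I$. Inequality \eqref{eq:tangent} with $Y'=\nu Y$ gives
\[
f^*+\Gamma\ge F(a,\nu^2\Sigma_t)\ge f^*-\iota+\tfrac\alpha2\ip{H_t}{\Sigma_t}.
\]
Thus $\ip{H_t}{\Sigma_t}\le4\Gamma/\alpha$, and $\tr H_t\le\beta$ by \eqref{eq:sandwich}.
\end{proof}

\begin{lemma}\label{lem:descent}
$\E\sum_{t=1}^T\|g_t\|^2=O(\Gamma^2/\alpha^3)$.
\end{lemma}

\begin{proof}
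Let $0\le\tau\le\alpha^{3/2}$, $\theta=\tau^2/\alpha^3$ and $y'=(1-\theta)y_t+\theta a$. With $\nu$ as above,
\[
\Sigma_t+\tau^2I\preceq(1+\theta\alpha)\Sigma_t\preceq(1-\theta+\theta\nu)^2\Sigma_t .
\]
Hence \eqref{eq:mix} with $Y'=\nu Y$ gives $\E_tF_t(y'\pm\tau\xi_t)\le F_t(y_t)+\theta\Gamma$.

Let $\Delta(x)=F_t(x)-F_t(y_t)-\ip{g_t}{x-y_t}\ge0$. By \eqref{eq:inner}, $\E_t\Delta(y'\pm\tau\xi_t)\le\theta(\Gamma+\iota)$. Choose the sign opposite to that of $\ip{g_t}{\xi_t}$, and bound its $\Delta$ by the sum over both signs. Since $\sqrt{2/\pi}\ge3/4$ and $3\iota\le\Gamma$,
\begin{equation}\label{eq:step}
\E_t\min_\pm F_t(y'\pm\tau\xi_t)\le F_t(y_t)-\tfrac34\tau\|g_t\|+3\tau^2\Gamma/\alpha^3 .
\end{equation}
The left side is at least $f^*$. Taking $\tau=\alpha^{3/2}$ shows that $\|g_t\|\le7\Gamma\alpha^{-3/2}$. So we may take $\tau=\alpha^3\|g_t\|/(8\Gamma)$, for which the decrease in \eqref{eq:step} is $3\alpha^3\|g_t\|^2/(64\Gamma)$.

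Both points $y'\pm\tau\xi_t$ lie in $\mathcal L_{t+1}$. Hence $F_{t+1}(y_{t+1})\le\min_\pm F_t(y'\pm\tau\xi_t)+\iota$ for $t<T$. The expected decreases therefore sum to at most $2\Gamma+T\iota\le3\Gamma$.
\end{proof}

\begin{lemma}\label{lem:regret}
$\frac1T\E\sum_{t=1}^T\ip{g_t}{y_t-x^*}\le O(\alpha\Gamma)$.
\end{lemma}

\begin{proof}
Let $w=w(\cX,I)$ and $\Phi(u)=\Psi(u)-\ip u{x^*}$. The function $\Phi$ is smooth, convex and nonnegative, with $\Phi(0)=\eta w$ and $\nabla\Phi(u_t)=z_t-x^*$. If $x(\xi)\in\cX$ is the maximizer in the definition of $\Psi(u)$, integration by parts gives
\[
\tr\nabla^2\Phi(u)=\eta^{-1}\E\ip\xi{x(\xi)}\le w/\eta\qquad\text{for all }u.
\]
Thus $\Phi$ is $(w/\eta)$-smooth. By the interpolation formula, adding centered Gaussian noise with covariance at most $\tau^2I$ raises its expectation by at most $\tau^2w/(2\eta)$.

Write $\ip{g_t}{\xi_t}\xi_t=\chi^2g_t+\|g_t\|\chi\xi^\perp$, where $\chi\sim\cN(0,1)$ is the component of $\xi_t$ along $g_t$ and $\xi^\perp$ is the independent orthogonal part. Average first over $\xi^\perp$ and then over $\chi$, using $\E\chi^4=3$. This gives
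\[
\E_t\Phi(u_{t+1})\le\Phi(u_t)-\ip{g_t}{z_t-x^*}+\frac{2w}\eta\|g_t\|^2+\iota .
\]
The term $\iota$ covers the rounding of $r_t$, because $\Phi$ is $e^{O(\ell)}$-Lipschitz and $C_1$ is large. Summing over $t$, and using \eqref{eq:inner} and Lemma~\ref{lem:descent},
\[
\E\sum_t\ip{g_t}{y_t-x^*}\le O(w\Gamma\ell^3)+2T\iota .
\]
Validity gives $w\le T\ell^{-5}$, and the claim follows.
\end{proof}

Define $R_t:=(I+M_t)_U^{-1}-(I+M_t)^{-1}_{U\cap E}$, so that $0\preceq R_t\preceq\Pi$. Let $C_t^\circ:=\varphi(\lambda_t\Pi H_t\Pi)$ be the error-free version of $C_t$. At level $j$, Proposition~\ref{prop:comp} bounds the expected error by $O(2^j\ell^{-14})$. Averaging over the levels,
\begin{equation}\label{eq:ideal}
\E_t\|C_t-C_t^\circ\|_1=O(p\ell^{-13}),\qquad\E_tC_t^\circ\succeq p\Big(\frac{\Pi H_t\Pi}{4\beta}-2^{-J}I\Big),\qquad C_t^\circ\preceq\lambda_t\Pi H_t\Pi .
\end{equation}

\begin{lemma}\label{lem:logdet}
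$\frac1T\E\sum_{t=1}^T\ip{H_t}{R_t}=O(\alpha\Gamma)$.
\end{lemma}

\begin{proof}
Let $E_1=U\cap E$, and let $E_2$ be its orthogonal complement in $U$. Then $\dim E_2\le k$. For $x\in E_2$, let $X_tx$ minimize the form $I+M_t$ on $x+E_1$, and let $S_t=X_t^\top(I+M_t)X_t$ be the Schur complement. We have $S_1=I$ and $S_{T+1}\preceq(1+T)I$. Block inversion gives $R_t=X_tS_t^{-1}X_t^\top$.

For $e\in E_1$, the bound $C_t\preceq I$ yields
\begin{align*}
(X_tx+e)^\top(I+M_{t+1})(X_tx+e)&\ge x^\top S_tx+e^\top C_te+(X_tx+e)^\top C_t(X_tx+e)\\
&\ge x^\top S_tx+\tfrac12x^\top X_t^\top C_tX_tx .
\end{align*}
So $S_{t+1}\succeq S_t+\frac12X_t^\top C_tX_t$. Also $X_t^\top C_tX_t\preceq S_t$, and $\log(1+x/2)\ge x/4$ on $[0,1]$. Hence $\log\det S_{t+1}-\log\det S_t\ge\frac14\ip{C_t}{R_t}$, and
\[
\sum_t\ip{C_t}{R_t}\le4k\log(1+T).
\]
Combining this with \eqref{eq:ideal},
\[
\frac1T\E\sum_t\ip{H_t}{R_t}\le4\beta\Big(\frac{4k\log(1+T)}{pT}+2^{-J}d+O(\ell^{-13})\Big)=O(\beta\ell^{-8})=O(\alpha\Gamma).\qedhere
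\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:run}}

We query $D$ in a Frobenius-orthonormal basis of $\cB$. In the run coordinates $\cB$ contains the image of the original identity matrix, so $\|v\|\le e^{O(\ell)}\|v\|_\cB$. For large $C_1$ we therefore have
\begin{equation}\label{eq:round}
\|\hat D-D\|\le\alpha,\qquad\big|v^\top\big((\hat D-D)x^*-(\hat b-b)\big)\big|\le\|v\|_\cB\quad\text{for all }v.
\end{equation}

\paragraph{The subspace $E^+$.} Let $Z=\sum_t(C_t-C_t^\circ)$, which is supported on $U$. Let $E^+\subseteq U$ be spanned by its eigenvectors in $U$ with eigenvalue at most $\alpha$. For $x\in E^+$, \eqref{eq:ideal} and \eqref{eq:round} give
\begin{align*}
x^\top(I+M_{T+1})x&\le(1+2\alpha)\|x\|^2+x^\top\Pi\hat Dx\\
&\le(1+3\alpha)\|x\|^2+\alpha^{-1}\|\Pi\hat Dx\|^2\le(1-\alpha)^2x^\top Q^+x .
\end{align*}
Consequently,
\begin{equation}\label{eq:dom}
(Q^+)^{-1}_{E^+}\preceq(1-\alpha)^2(I+M_{T+1})_U^{-1}\preceq\Sigma_T .
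\end{equation}

\paragraph{(i)} Let $\bar c=(1-\alpha)c'+\alpha a$ and $\Sigma_t'=(1-\alpha)^2(I+M_t)^{-1}_{U\cap E}+\alpha^2I$. We have $(I+M_t)^{-1}_{U\cap E}\preceq I_E^{-1}$. So \eqref{eq:mix} with independent Gaussians gives
\[
F(\bar c,\Sigma_t')\le(1-\alpha)F(c',I_E^{-1})+\alpha F(a,I)\le F(c',I_E^{-1})+\alpha\Gamma .
\]
Since $\Sigma_t=\Sigma_t'+(1-\alpha)^2R_t$, we can apply \eqref{eq:tangent} with $Y$ equal to $Y'$ plus an independent Gaussian. This yields
\[
F_t(y_t)\le F(c',I_E^{-1})+\alpha\Gamma+\ip{H_t}{R_t}+(1-\alpha)\ip{g_t}{y_t-c'}+\iota .
\]
Average over $t$ and take expectations. Lemma~\ref{lem:logdet} bounds the term with $R_t$. The gradient term is bounded by \eqref{eq:inner} if $c'=c$, and by Lemma~\ref{lem:regret} if $c'=x^*$. By \eqref{eq:inner} and \eqref{eq:sandwich}, $F_T(y_T)\le F_t(y_t)+T\iota$ for every $t$. Together with \eqref{eq:dom}, this proves the first claim. The second follows from Lemma~\ref{lem:inner}.

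\paragraph{(ii)} By \eqref{eq:ideal}, $\E\|Z\|_1=O(pT\ell^{-13})=O(k\alpha^2)$. With probability $1-O(\alpha)$ we thus have $\|Z\|_1\le\alpha k/4$, and then
\[
\codim E^+\le\codim U+\|Z\|_1/\alpha\le k/2 .
\]

Next let $\|v\|_\cB\le1$. For positive semidefinite $A\in\cB$ we have $(\alpha v)^\top A(\alpha v)\le\alpha^2\tr A\le\ip A{\Sigma_t}$. This condition and the conclusion of Lemma~\ref{lem:cert} are invariant under linear changes of coordinates. In the original coordinates $\Sigma_t\preceq Q^{-1}\preceq I$, so the lemma applies and gives
\[
\alpha|v^\top H_t(x^*-y_t)|\le\rho_t:=\sqrt\ell\,\big(2\ip{H_t}{\Sigma_t}+\ip{g_t}{y_t-x^*}\big)+\eps .
\]
In particular $\rho_t\ge0$. Simultaneously for all such $v$,
\[
|v^\top(Dx^*-b)|\le\alpha^{-1}\sum_t\lambda_t\rho_t .
\]
Lemmas~\ref{lem:inner} and~\ref{lem:regret} give $\E\sum_t\rho_t=O(T\ell^{5/2}\Gamma)$, and $\E_t\lambda_t=pJ/\beta$. So the right side has expectation $O(k\ell^{17/2})$. It exceeds $k\ell^{11}-1$ with probability $O(\alpha)$. Otherwise $x^*\in\cX^+$ by \eqref{eq:round}.

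\paragraph{(iii)} Clearly $Q^+\succeq I$ in the run coordinates, and $\hat D\Pi\hat D\preceq2D^2+2\alpha^2I$. In the original coordinates this reads
\[
Q\preceq Q^+\preceq(1+O(\alpha))\big(Q+2\alpha^{-1}DQ^{-1}D\big),
\]
where now $\|D\|\le T2^J/\beta=e^{O(\ell)}$ and $Q^{-1}\preceq I$. This bounds $\|Q^+\|$.

Return to the run coordinates. A Gaussian with covariance $Q^+$ has the form $(1+O(\alpha))(\xi'+\ell\hat D\Pi\xi)$, with $\xi,\xi'$ independent. If $x,x^*\in\cX^+$, then
\[
\ip{\hat D\Pi\xi}{x-x^*}\le2k\ell^{11}\|\Pi\xi\|_\cB .
\]
By Lemma~\ref{lem:sub}(iii), $\E\|\Pi\xi\|_\cB=O(\ell\sqrt{\sigma/k})$. The width is translation invariant, $\cX^+\subseteq\cX$ and $k\le d$, so the width bound follows.

\paragraph{(iv)} Lines 7 and 9 use $O(T\ell)$ queries, and line 14 uses $\sigma$. The expected number of compressor queries is $T\sum_jp2^{-j}m_j=O(\sigma\ell^{40})$. The queries of one compressor call form a single round, and so do those of line 14.

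By Assumption~\ref{as}, the smoothed gradients and Hessians of every $f_i$ have norm $e^{O(\ell)}$ at all points used. Each client's value is therefore at most $e^{O(\ell)}$, multiplied by the norm of a fresh standard Gaussian vector when the query involves one. At precision $\zeta$, a query takes $O(\ell)$ expected bits. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Assume \eqref{eq:norm}. There are $N=O(\log^2(2d/\eps))$ runs, so $N\alpha=O(C_0^{-2})$. The first input is valid, because $F(0,I)-f^*\le(1+d)/2\le d$ and the unit ball has width at most $\sqrt d$.

In the first run of a phase, apply Proposition~\ref{prop:run} with $c'=x^*$ and $E=\{0\}$. In each later run, apply it with $c'=c$ and the subspace $E^+$ of the preceding run. Say that a \emph{failure} occurs if the event in part (ii) does not hold, or if a phase ends with $F(c,Q^{-1})>f^*+\Gamma/2$.

All inputs are valid until the first failure. Indeed, $F(a,Q^{-1})$ can only decrease as $Q$ grows. Iterating part (iii) gives $\|Q\|\le e^{C_2\ell}$ for an absolute $C_2$. For large $C_0$ it also gives
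\[
w(\cX,Q)=O\big(\sqrt d+N\ell^{13}\sqrt{\sigma d}\big)\le\ell^{15}\sqrt{\sigma d}.
\]

Fix a phase. Let $\Delta_i=F(c^+,(Q^+)^{-1}_{E^+})-f^*\ge0$ after its $i$th run, with $\Delta_0=0$. Set $\Delta_i=0$ instead if a failure occurred before that run. Part (i) gives $\E\Delta_i\le\E\Delta_{i-1}+O(\alpha\Gamma)$. The last run has $k<2$, so if it succeeds, then $\codim E^+<1$ and $E^+=\R^d$. By part (ii) and Markov's inequality, the first failure occurs in this phase with probability $O(\alpha\log2d)$.

The total failure probability is $O(N\alpha)\le1/6$ for large $C_0$. Without a failure, the output satisfies $f(a)\le F(a,Q^{-1})\le f^*+\eps$.

By part (iv), the runs up to the first failure take $O(NT\ell)$ rounds and $O(N\sigma\ell^{41})$ expected bits per client. Stop the method if a step is undefined, if the round bound is exceeded, or if six times the expected bit bound is exceeded. This adds at most $1/6$ to the error probability. \qed

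\subsection{Proof of Corollary~\ref{cor:nonsmooth}}

Let $\tau=\eps R/(4\sqrt d)$ and $\mu=\eps G/(2R)$, and define
\[
\tilde f_i(x)=\E f_i(x+\tau\xi)+\frac\mu2\|x\|^2 .
\]
Then $\|\nabla^2\tilde f_i\|\le L:=G/\tau+\mu$ and $\|\nabla\tilde f_i(0)\|\le G$. The average $\tilde f$ is convex, with Hessians in $\cB+\R I$.

We have $\tilde f(x)\ge f(x)+\frac\mu2\|x\|^2$ and $\tilde f(x^*)\le f^*+\eps GR/2$. So the minimizer of $\tilde f$ has norm at most $2R$, and any point within $\eps GR/2$ of $\min\tilde f$ is within $\eps GR$ of $f^*$. Apply Theorem~\ref{th:main} with radius $2R$ and relative accuracy $\eps G/(8LR)=\Omega(\eps^2/\sqrt d)$. \qed

\end{document}
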